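# Minimax Online Distributional Prediction via Wasserstein Medians and Edge Tests Under Drift and Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives one possibly corrupted sample per round from a drifting law and must predict that law. Mahla, Chanda and Ramakrishnan (2026) bound the cumulative Wasserstein-1 regret of a restarted quasi-Bayesian clustering predictor for this problem. With squared-Wasserstein drift $A$, their bound is at best of order $T^{11/12}A^{1/12}$. Its sublinear regime requires quadratic growth of the clustering risk, control of the model order, segment-local corruption budgets and oracle tuning.

We remove these requirements and determine the minimax regret up to logarithms. Suppose that $\Lambda$ samples are each moved by at most $\delta$. For mixtures of any kernel, a Wasserstein median of a new quasi-posterior has regret $\widetilde O(\sqrt T+T^{5/6}A^{1/6})+\delta\Lambda$. This is optimal for standard kernels that vanish at the edge of their support. For separated mixtures of a kernel that jumps at its edge, such as the uniform kernel, the minimax regret is instead
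$$1+T^{3/4}A^{1/4}+\min\big\{\Lambda,\ \delta T,\ \delta\Lambda+(\delta\Lambda T)^{1/3}+(\delta\Lambda)^{1/4}T^{5/8}A^{1/8}\big\}.$$
Drift and corruption together can therefore cost polynomially more than the sum of their separate costs. Without any mixture assumption, sublinear regret is possible exactly when $A=o(T)$ and $\delta\Lambda=o(T)$. Our predictors know neither these budgets nor the number of clusters.

## 1 Introduction

Predicting the law of a data stream requires deciding which past observations to trust. Drift makes old observations misleading, and corruption can do the same to recent ones.

Mahla, Chanda and Ramakrishnan (2026), henceforth MCR, represent candidate laws by configurations of cluster centers. They weight configurations by accumulated $k$-means loss and periodically reset the weights. Their main result (their Theorem 2 and Proposition 1) identifies a regime of sublinear Wasserstein regret. They give no lower bound, and they leave guarantees for adaptive memory open.

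Most of their restrictions come from the score. Passing from clustering risk to Wasserstein error needs a growth condition and loses a square root. The score also rewards superfluous centers. We instead score each configuration by a Kantorovich potential separating it from the current prediction. When the prediction is a Wasserstein median of the quasi-posterior, these potentials can be chosen so that no observation, clean or corrupted, increases the total weight.

Whether one can do better depends on the kernel. If its density jumps at the edge of its support, samples near the edge locate a cluster very accurately. An adversary can exploit this by moving a few such samples a short distance. A test that reads a wider shell along the edge resists the attack, but it needs a longer memory and so suffers more from drift. We resolve this trade-off.

**Contributions.**

- We prove a regret bound that assumes only bounded support, with arbitrary corruption times, unknown model order and adaptive memory (Theorem 1). It improves $T^{11/12}A^{1/12}$ to $T^{5/6}A^{1/6}$, and corruption enters with the optimal coefficient one.
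- For separated mixtures of a hard-edged kernel, we give a faster predictor that adapts jointly to drift, corruption size and corruption count (Theorem 2).
- We prove matching lower bounds in all four parameters $T,A,\delta,\Lambda$ (Theorem 3) and characterize the sublinear regime (Proposition 1).

## 2 Related Work

**Online density estimation under drift.** The closest work is MCR, which builds on Li, Guedj and Loustau (2018). We adopt its protocol, loss and predictive family. For independent, uncorrupted samples, Mazzetto and Upfal (2023a) find minimax rates for drifting discrete and smooth densities. Mazzetto and Upfal (2023b) and Huang and Wang (2023) select windows adaptively. Kim (2026) and Srikanth and Aggarwal (2026) forecast drifting laws by matching methods.

For path length $V$, the order $T^{2/3}V^{1/3}$ in Theorem 1(a) is familiar from window selection and from Besbes, Gur and Zeevi (2015). What is new there is the oracle inequality under causal corruption and history-dependent drift. Our bounds for unrestricted laws follow standard lines. Theorem 2 goes below $T^{2/3}V^{1/3}$.

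**Robust and nonregular estimation.** Chao and Dobriban (2023) obtain additive minimax risks for static location estimation under Wasserstein contamination, over noise classes defined by moments. As we recall, an early version of their paper also considers uniform noise. Fast rates from sharp edges are classical in uncorrupted regression (Hall and Van Keilegom, 2009; Jirak, Meister and Reiß, 2014), and our term $\sqrt{TV}$ is their online counterpart. We know of no earlier result giving the interaction between drift and corruption in Theorem 3(ii).

**Aggregation and testing.** Predicting so that a weighted family of tests cannot gain is defensive forecasting (Vovk, Takemura and Shafer, 2005). Duality for Wasserstein medians is developed by Carlier, Chenchene and Eichinger (2024). Our approximation factor two parallels the total-variation result of Bousquet, Kane and Moran (2019). Korotin, V'yugin and Burnaev (2019) aggregate distributional forecasts under mixable losses. Our second predictor combines estimation by pairwise tests (Yatracos, 1985; Birgé, 2006; Baraud, 2021) with the method of Lepski (1990).

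**Forgetting and adaptive regret.** Keeping one weight per time interval is the specialist construction (Freund et al., 1997; Daniely, Gonen and Shalev-Shwartz, 2015).

## 3 Problem Setup and Preliminaries

### 3.1 Sequential Distributional Prediction

Let $\mathcal X$ be the closed ball $B(0,R)\subset\mathbb R^d$, let $D=2R$, and let $\mathcal P(\mathcal X)$ be the set of laws on $\mathcal X$. We write $Pf=\int f\,dP$. Then $W_1(P,Q)$ is the maximum of $Qf-Pf$ over 1-Lipschitz $f$.

Fix a horizon $T\ge2$ and a confidence parameter $\delta_0\in(0,1)$. The law $p_t^*\in\mathcal P(\mathcal X)$ is $\mathcal F_{t-1}$-measurable, and $x_t\mid\mathcal F_{t-1}\sim p_t^*$. After seeing $x_t$, an adversary reveals $\tilde x_t\in\mathcal X$ with $\|\tilde x_t-x_t\|\le\delta$. Both points are $\mathcal F_t$-measurable. The learner forms $\hat p_t$ from $\tilde x_{1:t-1}$ and incurs
$$\mathrm{Reg}_T=\sum_{t=1}^TW_1(\hat p_t,p_t^*).$$
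For an interval $I\subset[T]$ and a sequence of laws $P=(P_t)$, put
$$\ell_I(P)=\sum_{t\in I}W_1(P_t,p_t^*),\qquad \Lambda_I=\sum_{t\in I}\mathbf 1\{\tilde x_t\ne x_t\},\qquad \Gamma_I=\sum_{t\in I}\|\tilde x_t-x_t\|\le\delta\Lambda_I .$$
We write $\Lambda_T,\Gamma_T$ when $I=[T]$.

### 3.2 Latent Clustering Representation

Fix a kernel $K(\cdot,c)=\mathrm{Law}(Z+c)$. A configuration $\mathbf c=(c_1,\dots,c_k)\in\mathcal X^k$ induces the law $p(\cdot\mid\mathbf c)=\frac1k\sum_jK(\cdot,c_j)$. Let $\mathcal M_k$ consist of these laws that have at most $k$ centers and are supported in $\mathcal X$. Define
$$A_T^{(k)}=\sum_{t=1}^T\inf_{Q\in\mathcal M_k}W_1(Q,p_t^*).$$
MCR measure the approximation error $A_T^{\rm app}$ at the $k$-means oracle. Hence $A_T^{(k)}\le A_T^{\rm app}$ whenever $k$ is at least their largest oracle order.

Every subset of $\mathcal M_k$ contains a $D/T$-net for $W_1$ of size at most $k(3T)^{kd}$. To see this, split $\mathcal X$ into at most $(3T)^d$ cells of diameter at most $D/T$, and keep one configuration for each tuple of cells that occurs.

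### 3.3 Drift

Besides MCR's drift measure $A_T^{\rm OT}=\sum_{t=2}^TW_2^2(p_{t-1}^*,p_t^*)$, we use the path length
$$V_T=\sum_{t=2}^TW_1(p_{t-1}^*,p_t^*)\le\sqrt{TA_T^{\rm OT}}.\tag{1}$$

### 3.4 Structural Assumptions

Theorem 1 uses nothing in this subsection. For the other results we scale the bandwidth to one and assume $R\ge2$.

A kernel is *standard* if $Z$ has a density $\varphi$ that vanishes outside the closed unit ball and is, on that ball, a nonincreasing Lipschitz function of $\|z\|$. A standard kernel is *soft* if $\varphi=0$ on the unit sphere, and *hard* otherwise. The triangular, Epanechnikov and biweight kernels are soft. The uniform and truncated Gaussian kernels are hard.

The *separated class* $\mathcal S$ consists of the laws $p(\cdot\mid\mathbf c)$, of any order, with $\|c_j\|\le R-1$ and $\|c_i-c_j\|\ge6$ for $i\ne j$. By packing, the order is at most some $k_0(d,R)$. It may change over time.

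Constants written $C$, or hidden in $\lesssim$, depend only on $d,R,\varphi$.

## 4 Prediction Algorithms

### 4.1 Common Framework

Both predictors combine *experts*, meaning sequences of laws whose $t$th term is computed from $\tilde x_{1:t-1}$. For $H\in[T]$ and $t\ge2$, they use the window
$$I_t=\{t-n_t,\dots,t-1\},\qquad n_t=\min\{H,\lfloor t/2\rfloor\}.$$
Rules based on past observations make a fixed arbitrary prediction at $t=1$.

### 4.2 Median Update

Fix any cap $p_{\max}$ on the model order. We use two kinds of experts $Q_j=(Q_{t,j})_t$, with prior masses $\pi_j$ summing to at most one.

1. For $k\le p_{\max}$, each element of a net $\mathcal N_k\subset\mathcal M_k$ from Section 3.2 is a constant expert of mass $1/(2k(k+1)|\mathcal N_k|)$.
2. For $H\in[T]$, the empirical law of $(\tilde x_s)_{s\in I_t}$ is an expert of mass $1/(2T)$.

Set $\mathsf L(j)=\log(T^2/(\pi_j\delta_0))$ and $\lambda_{j,I}=\sqrt{2\mathsf L(j)/|I|}$.

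Given positive weights $\rho_t(j)$, Lemma A.2 provides a minimizer $\hat p_t$ of $P\mapsto\sum_j\rho_t(j)W_1(P,Q_{t,j})$ and 1-Lipschitz functions $f_{t,j}$ such that
$$\hat p_tf_{t,j}=0,\qquad Q_{t,j}f_{t,j}=W_1(\hat p_t,Q_{t,j}),\qquad\sum_j\rho_t(j)f_{t,j}\le0\ \text{ on }\mathcal X.\tag{2}$$

> **Algorithm 1: Quasi-Bayesian Median Update**
>
> Set $\omega_1(j,I)=\pi_j/T^2$ for every expert $j$ and interval $I\subset[T]$. For $t=1,\dots,T$:
>
> 1. Form the quasi-posterior $\rho_t(j)\propto\sum_{I\ni t}\omega_t(j,I)\tanh\lambda_{j,I}$.
> 2. Predict the median $\hat p_t$ in (2), and observe $\tilde x_t$.
> 3. For $I\ni t$, set $\omega_{t+1}(j,I)=\omega_t(j,I)\exp\big(\lambda_{j,I}f_{t,j}(\tilde x_t)/D\big)/\cosh\lambda_{j,I}$. Leave the other weights unchanged.

### 4.3 Edge-Test Update

Let the kernel be hard. Lemma A.3 provides a constant $B\ge1$ and, for all $P,Q\in\mathcal S$ and $w\in(0,1]$, a test function $f=f_{P,Q,w}$ such that
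$$|f|\le1,\quad \mathrm{Lip}(f)\le\frac1w,\quad Pf=0,\quad Qf\ge\frac{W_1(P,Q)}B,\quad P(U)\le B\big(w+W_1(P,Q)\big).\tag{3}$$
Here $U$ is the closed $w$-neighborhood of $\{f\ne0\}$. For nearby $P$ and $Q$, the test examines one cluster and ignores points deeper than $w$ inside it.

Let $\mathcal N\subset\mathcal S$ be a net from Section 3.2. Put $L=\log(6T^4|\mathcal N|^2/\delta_0)$ and $b=32B^2$. Consider a finite family of $\mathcal N$-valued experts and an interval $I$ of length $n$. For each *level* $z\in\{L,2L,4L,\dots\}$, set $w=\min\{1,z^2/(nL)\}$ and
$$S_{I,z}(P,Q)=\sum_{t\in I}\Big[f_{P_t,Q_t,w}(\tilde x_t)-\frac{W_1(P_t,Q_t)}{2B}\Big].$$
Expert $P$ is *refuted at level $z$* if $S_{I,z}(P,Q)>bz$ for some $Q$ in the family. This cannot happen when $z\ge n$. The score of $P$ is the largest level at which it is refuted, or zero if there is none. The *winner on $I$* has the least score, with ties broken in a fixed order.

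> **Algorithm 2: Edge-Test Update**
>
> For $t=2,\dots,T$:
>
> 1. For each $H\in\{1,2,4,\dots\}\cap[T]$, let $P_t^H$ be the winner on $I_t$ among the constant experts in $\mathcal N$.
> 2. Let $P^{\hat H}$ be the winner on $[t-1]$ among the experts $P^H$. Predict $\hat p_t=P_t^{\hat H}$.

## 5 Theoretical Guarantees

### 5.1 Total Regret

The analysis of Algorithm 1 rests on an oracle inequality that holds on every interval. All proofs are in Appendix A.

**Lemma 1 (Interval oracle inequality).** *With probability at least $1-\delta_0$, Algorithm 1 satisfies, for all experts $j$ and all intervals $I$,*
$$\ell_I(\hat p)\le2\ell_I(Q_j)+\Gamma_I+3D\sqrt{|I|\,\mathsf L(j)}.$$

Put $L_k=3kd\log(3T)+\log(1/\delta_0)$ and $d'=\max\{d,2\}$.

**Theorem 1 (Median predictor).** *For every kernel and every stream, Algorithm 1 has the following guarantees.*

*(a) With probability at least $1-\delta_0$, for all $k\le p_{\max}$,*
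$$\mathrm{Reg}_T\le2A_T^{(k)}+\Gamma_T+5D\sqrt{TL_k}+5\big(D^2L_kT^2V_T\big)^{1/3}.$$

*(b) With probability at least $1-2\delta_0$, for all $H\in[T]$,*
$$\mathrm{Reg}_T\le5\Gamma_T+2HV_T+C_dDTH^{-1/d'}\log^{3/2}\frac{2H}{\delta_0}+3D\sqrt{T\log\frac{2T^3}{\delta_0}}.$$

By (1), the last term in (a) is at most $5(D^2L_k)^{1/3}T^{5/6}(A_T^{\rm OT})^{1/6}$. The bound has no growth constant, order leakage or order-switch cost, and raising $p_{\max}$ does not worsen it. Part (b) applies even when the approximation error is linear in $T$.

For hard kernels, define
$$\Phi_T(V,\delta,\Lambda)=1+\sqrt{TV}+\min\big\{\Lambda,\ \delta T,\ \delta\Lambda+(\delta\Lambda T)^{1/3}+(\delta\Lambda VT^2)^{1/4}\big\}.$$

**Theorem 2 (Edge-test predictor).** *Suppose that the kernel is hard and $p_t^*\in\mathcal S$ for all $t$. With probability at least $1-\delta_0$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le C\log^3(2T/\delta_0)\,\Phi_T(V_T,\delta,\Lambda_T).$$

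### 5.2 Minimax Rates

Let $0\le A\le T$, $0<\delta\le1$ and $\Lambda\in\{0,\dots,T\}$. For a class $\mathcal Q$ of laws, define $\mathfrak R_T(\mathcal Q)=\inf\sup\mathbb E\,\mathrm{Reg}_T$. The supremum is over streams with amplitude at most $\delta$ that satisfy $p_t^*\in\mathcal Q$, $A_T^{\rm OT}\le A$ and $\Lambda_T\le\Lambda$ almost surely. The infimum is over all learners, including those that know $(A,\delta,\Lambda)$. The notation $\widetilde\Theta$ hides constants and powers of $\log(2T)$.

**Theorem 3 (Minimax regret).**

*(i) For a soft kernel, and $\mathcal Q=\mathcal S$ or $\mathcal Q=\mathcal M_k$ with $k$ fixed,*
$$\mathfrak R_T(\mathcal Q)=\widetilde\Theta\big(\sqrt T+T^{5/6}A^{1/6}+\delta\Lambda\big).$$

*(ii) For a hard kernel,*
$$\mathfrak R_T(\mathcal S)=\widetilde\Theta\big(\Phi_T(\sqrt{TA},\delta,\Lambda)\big).$$

*(iii) For unrestricted laws,*
$$\mathfrak R_T(\mathcal P(\mathcal X))=\widetilde\Theta\big(T^{1-1/d'}+T(A/T)^{1/(2d'+2)}+\delta\Lambda\big).$$

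*In each case $\mathfrak R_T\ge\delta\Lambda$, so the coefficient of $\Gamma_T$ in Theorem 1(a) is optimal.*

The lower bounds in (i) and (ii) use a single moving cluster. With $p_{\max}=1$, such streams satisfy MCR's quadratic growth condition and have no approximation error, leakage or switch cost. Those assumptions therefore do not permit a faster rate.

The rate in (ii) is not additive in drift and corruption. Take $A=1$, $\delta=T^{-1/8}$ and $\Lambda\asymp T^{7/8}$. Up to logarithms, the drift alone costs $T^{3/4}$, and so does the corruption alone. Together they cost $T^{13/16}$.

### 5.3 Sublinear Regimes and Predictor Comparison

**Proposition 1 (Exact sublinear regime).** *Let $A,\delta,\Lambda$ depend on $T$. For each class in Theorem 3, $\mathfrak R_T=o(T)$ if and only if $A=o(T)$ and $\delta\Lambda=o(T)$.*

MCR's restart bound contains a constant multiple of $\sqrt{T\mathcal B}$, where $\mathcal B$ is their latent excess-risk bracket. For restart length $H$ and final learning rate $\lambda$,
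$$\mathcal B\gtrsim \frac T{H\lambda}+T\lambda+H\sqrt{TA}\gtrsim \frac T{\sqrt H}+H\sqrt{TA}\gtrsim T^{5/6}A^{1/6}.$$
No tuning therefore brings that bound below order $T^{11/12}A^{1/12}$.

The table gives the exponents of $T$ when $A_T^{\rm OT}\asymp T^a$ with $0\le a<1$, $A_T^{\rm app}\asymp T^q$, $\Lambda_T\asymp T^\gamma$, and $\delta$ is constant.

| Guarantee | Exponent | Conditions beyond bounded support |
|---|---|---|
| MCR, restart | at least $\max\{\frac{11+a}{12},q\}$ | quadratic growth, order control, segment-local corruption, tuning |
| Theorem 1(a) | $\max\{\frac{5+a}6,q,\gamma\}$ | none |
| Theorem 1(b) | $\max\{1-\frac{1-a}{2d'+2},\gamma\}$ | none |
| Theorem 2 | $\max\{\frac{3+a}4,\gamma\}$ | hard kernel, $p_t^*\in\mathcal S$ |

MCR's main synthetic stream has two uniform clusters twelve bandwidths apart, with $V_T=O(T^{0.2})$ and $\Lambda_T\le T^{0.1}$. They report a certified exponent of about $0.97$. On that stream Theorem 2 certifies $0.6$.

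## 6 Discussion and Conclusion

Sublinear Wasserstein regret needs only vanishing average drift and vanishing average corruption. Cluster structure determines the speed. It removes the dimension from the exponent, and for separated mixtures of a standard kernel the rate depends only on whether the kernel vanishes at its edge. In each case, adapting to unknown budgets costs at most logarithmic factors.

**Limitations.** The guarantees concern new predictors, and they do not determine the true regret of MCR's predictor. Both algorithms use the horizon and the kernel, and they enumerate nets whose size is exponential in the order cap and the dimension. We make no efficiency claim and report no experiments. Our approximation term has coefficient two, where MCR's has coefficient one. We have not optimized the logarithms or the dependence on $k$ and $d$. For overlapping hard-edged clusters, Theorem 1 applies but the minimax rate remains open.

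# Appendix

## A Proofs of the Main Results

### A.1 Proof Organization and Auxiliary Notation

Sections A.2–A.3 treat the median predictor, Sections A.4–A.5 the edge-test predictor, and Sections A.6–A.8 the minimax statements.

We write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $h$ is a metric, that $\mathrm{TV}^2\le h^2\le2\,\mathrm{TV}$, and that $h^2$ is subadditive over products.

**Lemma A.1 (Window sums).** *Fix $H\in[T]$ and let $v_t=\sum_{s\in I_t}W_1(p_s^*,p_{s+1}^*)$. Then $W_1(p_s^*,p_t^*)\le v_t$ for $s\in I_t$. For every $s$ and every $0<\alpha\le1/2$,*
$$\sum_tv_t\le HV_T,\qquad\sum_{t:\,s\in I_t}\frac1{n_t}\le2,\qquad\sum_tn_t^{-\alpha}\le 5TH^{-\alpha},\qquad\sum_t\frac1{n_t}\le\frac TH+3\log T.$$

*Proof.* The first claim is the triangle inequality. If $s\in I_t$, then $s\ge t/2\ge n_t$. Hence $s<t\le s+\min\{H,s\}$ and $n_t\ge\min\{H,s\}/2$, which gives the first two sums. The other two follow from $n_t\ge\min\{H,t/3\}$ and $H\le T$. ∎

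### A.2 Median Duality and the Oracle Inequality

**Lemma A.2 (Balanced potentials).** *For finitely many laws $Q_j\in\mathcal P(\mathcal X)$ and weights $\rho(j)>0$, there exist a median and 1-Lipschitz functions satisfying (2). They can be chosen measurably.*

*Proof.* The 1-Lipschitz functions on $\mathcal X$ that vanish at $0$ form a convex set, compact in the uniform norm. The set $\mathcal P(\mathcal X)$ is convex and weakly compact. The payoff $\sum_j\rho(j)(Q_jg_j-Pg_j)$ is continuous, and is affine in $P$ and in $(g_j)$. By Sion's minimax theorem it has a saddle point $(P,(g_j))$, with $P$ minimizing.

Maximality of $(g_j)$ gives $Q_jg_j-Pg_j=W_1(P,Q_j)$ for each $j$, and the saddle property makes $P$ a median. Comparing $P$ with the point mass at $x$ gives $\sum_j\rho(j)g_j(x)\le\sum_j\rho(j)Pg_j$. So $f_j=g_j-Pg_j$ satisfies (2).

The saddle points form a nonempty compact set with closed graph in $(\rho,(Q_j))$. A Borel selection therefore exists. ∎

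*Proof of Lemma 1.* Since $f_{t,j}$ is 1-Lipschitz and $\hat p_tf_{t,j}=0$, we have $|f_{t,j}|\le D$. For $|y|\le1$, convexity gives $e^{\lambda y}/\cosh\lambda\le1+y\tanh\lambda$. The total weight thus increases in round $t$ by at most
$$\frac1D\sum_jf_{t,j}(\tilde x_t)\sum_{I\ni t}\omega_t(j,I)\tanh\lambda_{j,I},$$
which is nonpositive by (2). The total starts at most one, so $\omega_{T+1}(j,I)\le1$. Using $\log\cosh\lambda\le\lambda^2/2$, we obtain on every sample path
$$\sum_{t\in I}f_{t,j}(\tilde x_t)\le\frac D{\lambda_{j,I}}\Big(\mathsf L(j)+\frac{|I|\lambda_{j,I}^2}2\Big)=D\sqrt{2|I|\mathsf L(j)}.$$
Replacing $\tilde x_t$ by $x_t$ adds at most $\Gamma_I$.

Each $f_{t,j}$ is $\mathcal F_{t-1}$-measurable and has range of length at most $D$. By the Hoeffding–Azuma inequality,
$$\sum_{t\in I}\big(p_t^*f_{t,j}-f_{t,j}(x_t)\big)\le D\sqrt{|I|\mathsf L(j)/2}$$
except with probability $\pi_j\delta_0/T^2$. These probabilities sum to at most $\delta_0$.

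Finally, (2) gives $W_1(\hat p_t,Q_{t,j})=Q_{t,j}f_{t,j}\le W_1(Q_{t,j},p_t^*)+p_t^*f_{t,j}$. Hence
$$W_1(\hat p_t,p_t^*)\le2W_1(Q_{t,j},p_t^*)+p_t^*f_{t,j}.$$
Sum over $I$ and use $\sqrt2+1/\sqrt2<3$. ∎

### A.3 Proof of Theorem 1

*Part (a).* Work on the event of Lemma 1. Every expert $j$ from $\mathcal N_k$ has $\mathsf L(j)\le L_k$, because $2k^2(k+1)T^2\le(3T)^{2k}$.

For an integer $m\ge1$, split $[T]$ into at most $m$ intervals of length at most $\lceil T/m\rceil$. Let $\alpha_t$ be the distance from $p_t^*$ to $\mathcal M_k$. In each interval $I$, choose $s$ minimizing $\alpha_s$, and choose $Q\in\mathcal N_k$ within $\alpha_s+D/T$ of $p_s^*$. With $V_I$ the path length inside $I$,
$$\ell_I(Q)\le\sum_{t\in I}\alpha_t+|I|D/T+(|I|-1)V_I.$$
Apply Lemma 1 on each interval and sum, using Cauchy–Schwarz:
$$\mathrm{Reg}_T\le2A_T^{(k)}+2D+2TV_T/m+\Gamma_T+3D\sqrt{mTL_k}.$$
This holds for all $m$ at once. Taking $m=1+\lfloor(TV_T^2/(D^2L_k))^{1/3}\rfloor$ proves (a).

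*Part (b).* Fix $H$. Let $Y_t$ be the $W_1$ distance between the clean empirical law on $I_t$ and $n_t^{-1}\sum_{s\in I_t}p_s^*$. By convexity and Lemma A.1, the window expert has total loss at most
$$D+2\Gamma_T+HV_T+\sum_{t\ge2}Y_t.\tag{A.1}$$

We bound $Y_t$ by the usual dyadic argument (see Weed and Bach, 2019). Enclose $\mathcal X$ in a cube of side $D$. Let $M_l$ be the vector of differences between the two laws on the $2^{ld}$ dyadic cells of depth $l$. Telescoping a 1-Lipschitz function through its values at cell centers, and applying Cauchy–Schwarz, gives
$$Y_t\le\sqrt d\,D\Big(2^{-l_0}+\sum_{l=1}^{l_0}2^{l(d/2-1)}\|M_l\|_2\Big),\qquad l_0=\lceil(\log_2n_t)/d'\rceil.$$

A sum of $n$ Hilbert-space martingale differences, each of norm at most $\sigma$, has norm at least $y$ with probability at most $2e^{-y^2/(2n\sigma^2)}$ (Pinelis, 1994, Theorem 3.5). This applies to $n_tM_l$ with $\sigma=\sqrt2$. So $\|M_l\|_2$ has sub-Gaussian norm $O(n_t^{-1/2})$.

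By the triangle inequality for that norm and Lemma A.1, $\sum_tY_t$ has sub-Gaussian norm at most $C_dDTH^{-1/d'}\log(2H)$. After enlarging $C_d$,
$$\sum_tY_t\le C_dDTH^{-1/d'}\log^{3/2}(2H/\delta_0)$$
except with probability $\delta_0/(2H^2)$. Take a union bound over $H$, and insert (A.1) into Lemma 1 with $I=[T]$. ∎

### A.4 Edge-Test Lemmas

**Lemma A.3 (Edge tests).** *For a hard kernel there is $B=B(d,R,\varphi)\ge1$ such that, for all $P,Q\in\mathcal S$ and $w\in(0,1]$, a function satisfying (3) exists, and*
$$\mathrm{TV}(P,Q)\le B\,W_1(P,Q).\tag{A.2}$$

*Proof.* Let $\varphi_0>0$ be the value of $\varphi$ on the unit sphere. Put $\kappa_0=\mathbb P(Z_1\ge1/2)/(2k_0)>0$.

*Distant pairs.* Suppose $W_1(P,Q)\ge\kappa_0$. Take $f=(g-Pg)/D$, where $g$ is 1-Lipschitz and $Qg-Pg=W_1(P,Q)$. All the claims hold once $B\ge\max\{D,1/\kappa_0\}$.

*Matching the centers.* Now let $W_1(P,Q)<\kappa_0$. Suppose a center $c$ of one law is at distance more than $1$ from all centers of the other. Let $c'$ be the nearest of these. By separation, the rest are at distance at least $3$ from $c$. When $\langle Z,c-c'\rangle\ge\|c-c'\|/2$, the point $c+Z$ is at distance at least $1/2$ from the other law's support. This forces $W_1(P,Q)\ge\kappa_0$, a contradiction.

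Every center therefore has a partner within distance $1$, unique by separation, and both laws have the same order $k$. Let $u\le1$ be the largest distance between partners. Then $W_1(P,Q)\le u$. Also $\mathrm{TV}(P,Q)\le Cu$, because $\varphi$ is bounded and Lipschitz on the unit ball.

*The test.* Translate so that a farthest pair of partners is $0$ for $P$ and $ue$ for $Q$, with $\|e\|=1$. Let $\chi$ equal $0$ on $[0,1-w]\cup[3,\infty)$, equal $1$ on $[1,2]$, and be linear in between. Set
$$f(x)=\tfrac14\langle e,x\rangle\chi(\|x\|).$$
Then $|f|\le1$ and $\mathrm{Lip}(f)\le(1+3/w)/4\le1/w$. The function $f$ vanishes on all other clusters of both laws. Since $f$ is odd, $Pf=0$. The set $U\subset\{1-2w\le\|x\|\le4\}$ misses the other clusters of $P$, so $P(U)\le Cw$.

By symmetry,
$$k\,Qf=\int_{\langle e,x\rangle>0}f(x)\big[\varphi(x-ue)-\varphi(x+ue)\big]dx.$$
The integrand is nonnegative because $\varphi$ is radially nonincreasing. Write $x=se+y$ with $y\perp e$, and put $r=\sqrt{1-\|y\|^2}$ when $\|y\|\le1$. The set $\{r\ge1/2,\ r<s\le r+u\}$ has volume proportional to $u$. On it, $\|x-ue\|\le1$, $1<\|x\|\le2$ and $\|x+ue\|>1$, so the integrand is at least $\varphi_0/8$.

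Thus $Qf\ge\kappa_1u\ge\kappa_1W_1(P,Q)$ for a constant $\kappa_1>0$ independent of $w$. For $w=1$ the test is 1-Lipschitz, so $W_1(P,Q)\ge\kappa_1u$. This gives (A.2). ∎

For an interval $I$ of length $n$, put
$$\Psi_I=\min\{\Lambda_I,\ \delta n,\ \delta\Lambda_I+(\delta\Lambda_InL)^{1/3}\}.$$

**Lemma A.4 (Loss of the winner).** *Under the hypotheses of Theorem 2, with probability at least $1-\delta_0$, every winner $\hat P$ computed by Algorithm 2 satisfies*
$$\ell_I(\hat P)\lesssim\min_Q\ell_I(Q)+L+\Psi_I.$$
*Here $I$ is the interval used, and $Q$ ranges over the competing experts.*

*Proof.* Fix $I$, a level $z<n$ with its width $w$, and experts $P,Q$. Write $f_t=f_{P_t,Q_t,w}$, and let $U_t$ be its set from (3). Both are $\mathcal F_{t-1}$-measurable. Put
$$G=\sum_{t\in I}W_1(P_t,Q_t),\quad \ell=\min\{\ell_I(P),\ell_I(Q)\},\quad M=\sum_{t\in I}p_t^*f_t,\quad\Sigma=\sum_{t\in I}p_t^*(U_t).$$
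By (3), (A.2) and $\ell_I(P)\le\ell+G$,
$$\frac GB-2B\ell_I(Q)\le M\le2B\ell_I(P),\qquad\Sigma\le B(nw+2G+\ell).\tag{A.3}$$

*Sampling error.* The variable $\xi_t=f_t(x_t)-p_t^*f_t$ satisfies $|\xi_t|\le2$ and has conditional variance at most $p_t^*(U_t)$. Take the deterministic value $\lambda=\min\{2/b,\sqrt{L/(nw)}\}$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E[e^{\pm\lambda\xi_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2p_t^*(U_t)},\qquad\mathbb E[e^{\mathbf 1\{x_t\in U_t\}}\mid\mathcal F_{t-1}]\le e^{2p_t^*(U_t)}.$$
Apply Markov's inequality to the three resulting supermartingales. Except with probability $3e^{-L}$,
$$\Big|\sum_{t\in I}\xi_t\Big|\le\lambda\Sigma+\frac L\lambda,\qquad\sum_{t\in I}\mathbf 1\{x_t\in U_t\}\le2\Sigma+L.\tag{A.4}$$
The two steps of the algorithm involve at most $T^3|\mathcal N|^2+T^4$ tuples $(I,z,P,Q)$ with $z<n$. So (A.4) holds for all of them with probability at least $1-\delta_0$. We work on this event.

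Since $\sqrt{nwL}\le z$ and $L\le z$, (A.3) and (A.4) give
$$\Big|\sum_{t\in I}\xi_t\Big|\le\frac G{8B}+\frac\ell{16}+18B^2z.$$

*Corruption error.* Suppose $z\ge b\Psi_I$, and let $E=\sum_{t\in I}|f_t(\tilde x_t)-f_t(x_t)|$. There are three cases, according to the entry that attains $\Psi_I$.

- For the first entry, $E\le2\Lambda_I\le z$.
- For the third entry, $E\le\delta\Lambda_I/w=\max\{\delta\Lambda_I,\ \delta\Lambda_InL/z^2\}\le z$.
- For the second entry, $L\le z<n$ gives $w\ge z/n\ge b\delta$. Round $t$ then contributes only if $x_t\in U_t$, and it contributes at most $\delta/w\le1/b$. By (A.3) and (A.4),
$$E\le\frac\delta w(2\Sigma+L)\le2B\delta n+\frac{2B(2G+\ell)+L}b.$$

In every case $E\le G/(8B)+\ell/16+z$.

*Comparison.* Combine the two error bounds with (A.3). For all levels with $b\Psi_I\le z<n$,
$$\frac G{4B}-3B\ell_I(Q)-19B^2z\ \le\ S_{I,z}(P,Q)\ \le\ 3B\ell_I(P)+19B^2z.\tag{A.5}$$
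Let $Q^\circ$ minimize $\ell_I$, and let $z_0$ be the least level that is at least $\max\{\ell_I(Q^\circ),b\Psi_I\}$. Then $z_0\lesssim\ell_I(Q^\circ)+L+\Psi_I$. If $z_0\ge n$, then $\ell_I(\hat P)\le Dz_0$ and we are done.

Otherwise, the upper bound in (A.5) shows that $Q^\circ$ is refuted at no level $z\ge z_0$. The same then holds for the winner, so $S_{I,z_0}(\hat P,Q^\circ)\le bz_0$. For this pair the lower bound in (A.5) gives $G\le8Bbz_0$. Hence $\ell_I(\hat P)\le G+\ell_I(Q^\circ)\lesssim z_0$. ∎

### A.5 Proof of Theorem 2

Work on the event of Lemma A.4. Abbreviate $V=V_T$, $\Lambda=\Lambda_T$ and $\Phi=\Phi_T(V,\delta,\Lambda)$.

*A fixed window.* Fix $H$ and let $\epsilon_t=\Lambda_{I_t}/n_t$. The net point nearest to $p_t^*$ has loss at most $n_tv_t+D$ on $I_t$. Also, every constant expert $P$ satisfies $W_1(P,p_t^*)\le\ell_{I_t}(P)/n_t+v_t$. Lemma A.4 therefore gives
$$W_1(P_t^H,p_t^*)\lesssim v_t+\frac L{n_t}+\min\Big\{\epsilon_t,\ \delta,\ \delta\epsilon_t+\Big(\frac{\delta\epsilon_tL}{n_t}\Big)^{1/3}\Big\}.$$
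By Lemma A.1, $\sum_t\epsilon_t\le2\Lambda$. Hölder's inequality then gives
$$\sum_t(\epsilon_t/n_t)^{1/3}\le(2\Lambda)^{1/3}\Big(\sum_tn_t^{-1/2}\Big)^{2/3}\lesssim(\Lambda T^2/H)^{1/3}.$$
Summing over $t$ yields
$$\ell_{[T]}(P^H)\lesssim L^2\Big[HV+\frac TH+\min\big\{\Lambda,\ \delta T,\ \delta\Lambda+(\delta\Lambda T^2/H)^{1/3}\big\}\Big].$$

*The best window.* If the minimum in $\Phi$ is attained by $\Lambda$ or $\delta T$, put $H_0=\sqrt{T/V}$. Otherwise put $H_0=\max\{\sqrt{T/V},(\delta\Lambda T^2/V^3)^{1/4}\}$. When $V=0$, take $H=T$ before rounding and read $1/H_0$ and $H_0V$ as zero.

Clip $H_0$ to $[1,T]$ and round down to a power of two $H$. Then $HV\le V+H_0V$ and $1/H\le2/H_0+2/T$. Since $V\le DT$, we also have $V\lesssim\sqrt{TV}$. Substitution gives $\min_H\ell_{[T]}(P^H)\lesssim L^2\Phi$.

*Choosing the window.* Suppose that expert $P^H$ is followed for the last time in round $t$. It is the winner on $[t-1]$, and $\Psi_{[t-1]}\le L\Phi$. By Lemma A.4, $\ell_{[t-1]}(P^H)\lesssim L^2\Phi$. The rounds in which it is followed thus cost at most $\ell_{[t-1]}(P^H)+D\lesssim L^2\Phi$ in total.

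There are at most $1+\log_2T$ such experts, and $L\lesssim\log(2T/\delta_0)$. ∎

### A.6 Lower-Bound Lemmas

Put $\Delta=\sqrt{A/T}$ and $K_\theta=K(\cdot,\theta e_1)$ for $|\theta|\le1$. Both $W_1$ and $W_2$ between $K_\theta$ and $K_{\theta'}$ equal $|\theta-\theta'|$. Our adversaries are randomized. For any given learner, their random seed can be fixed by averaging.

The first lemma is a version of Assouad's argument that respects a hard corruption budget.

**Lemma A.5 (Moving cluster).** *Let $u\in(0,1]$ and $\eta=\frac1{64}\min\{1,\max\{1/T,\Delta/u\}\}$. Suppose that for each $|\theta|\le u$ there is a random pair $(X,\tilde X)$ in $\mathcal X^2$ with*
$$X\sim K_\theta,\quad\|X-\tilde X\|\le\delta,\quad\mathbb P(X\ne\tilde X)\le\frac\Lambda{32T},\quad h^2(\mathrm{Law}(\tilde X),K_0)\le\eta.$$
*Then $\mathfrak R_T(\{K_\theta:|\theta|\le1\})\ge Tu/32$.*

*Proof.* If $\eta\le1/(16T)$, use one block of length $n=T$ and set $\theta_t=\sigma u$ for a uniform sign $\sigma$.

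Otherwise $\eta\le\Delta/(64u)$. Let $n$ be the largest even integer at most $1/(16\eta)$, so that $1/(32\eta)\le n<T$. Give each complete block of $n$ rounds an independent uniform sign $\sigma$. In its $i$th round set
$$\theta=\sigma\cdot2u\min\{i,n-i\}/n,\tag{A.6}$$
and set $\theta=0$ after the last complete block. Each step has size at most $2u/n\le\Delta$, so $A_T^{\rm OT}\le A$.

In both cases at least $T/4$ rounds have $|\theta_t|\ge u/2$. Given the signs, draw the pairs $(x_t,\tilde x_t)$ independently from the assumed couplings. Flipping one sign changes the law of the observations by at most $\sqrt{4n\eta}\le1/2$ in total variation.

Cap each round's loss at $u$. If $|\theta_t|\ge u/2$, the capped losses of any prediction against $K_{\theta_t}$ and $K_{-\theta_t}$ sum to at least $u$. That round therefore has expected capped loss at least $u/4$, and the total is at least $Tu/16$.

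Now stop corrupting once $\Lambda$ samples have been changed. By Markov's inequality, this alters the run with probability at most $1/32$. It lowers the expected capped total by at most $Tu/32$. ∎

The next lemma shows that an adversary can hide the motion of a hard edge using few and short moves.

**Lemma A.6 (Masking an edge).** *Let the kernel be hard. Suppose $0<2u\le w\le1$ and $|\theta|\le u\le\delta$. Then there is a pair $(X,\tilde X)$ in $\mathcal X^2$ with $X\sim K_\theta$ and*
$$\|X-\tilde X\|\le\delta,\qquad\mathbb P(X\ne\tilde X)\le C\Big(u+\frac{uw}\delta\Big),\qquad h^2(\mathrm{Law}(\tilde X),K_0)\le\frac{Cu^2}w.$$

*Proof.* *The target law.* On the unit ball define
$$g(z)=\min\{1,(1-\|z\|)/w\},\qquad\tau(z)=z+\theta g(z)e_1.$$
On each chord parallel to $e_1$, the map $\tau$ fixes the endpoints and has derivative $J=1+\theta\partial_1g\in[1/2,3/2]$ almost everywhere. It is therefore a bijection of the ball, with Jacobian $J$. Let $\nu=\mathrm{Law}(\tau(Z))$.

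The shell $F=\{1-w\le\|z\|\le1\}$ has volume at most $Cw$, and almost everywhere on the ball
$$|\varphi(z)-\varphi(\tau(z))J(z)|\le C\big(u+(u/w)\mathbf 1_F(z)\big).$$
Changing variables and using $\varphi\ge\varphi_0$ on the ball, we get
$$\mathrm{TV}(\nu,K_0)=\tfrac12\int|\varphi-(\varphi\circ\tau)J|\le Cu,\qquad h^2(\nu,K_0)\le\frac1{\varphi_0}\int|\varphi-(\varphi\circ\tau)J|^2\le\frac{Cu^2}w.$$
In particular $\mathrm{TV}(\nu,K_\theta)\le Cu$.

*A sparse coupling.* Start from $X=Z+\theta e_1$ and $Y=\tau(Z)$. They differ only in the first coordinate, and by at most $u\mathbf 1_F(Z)$. A randomly shifted grid of cubes of diameter $\delta$ separates them with probability at most $\sqrt d\,\mathbb E\|X-Y\|/\delta$. Fix a shift for which this probability is $\beta\le Cuw/\delta$.

Keep the part of the joint law on which $X$ and $Y$ lie in different cubes. The two marginals of the remaining part give equal mass to every cube. Replace that part by maximal couplings of these marginals within each cube.

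The result couples $K_\theta$ with $\nu$ and moves points by at most $\delta$. The kept part moves mass $\beta$. The replaced part moves half the $L^1$ distance between its marginals, which is at most $\mathrm{TV}(K_\theta,\nu)+\beta$. ∎

### A.7 Proof of Theorem 3

*Upper bounds.* Apply Theorems 1 and 2 with $\delta_0=1/T$, using (1) and $\mathrm{Reg}_T\le DT$. In (i), take $p_{\max}$ to be $k_0$ or $k$. In (iii), take $H=\min\{T,\lceil\Delta^{-d'/(d'+1)}\rceil\}$.

For the lower bounds it suffices to treat the terms separately. Below, $\kappa>0$ is a sufficiently small constant.

*Corruption.* Let $p_t^*=K_{\sigma\delta}$ for all $t$, with a uniform sign $\sigma$. Subtract $\sigma\delta e_1$ from the first $\Lambda$ samples. The first $\Lambda$ predictions are independent of $\sigma$, so each has expected loss at least $\delta$. Hence
$$\mathfrak R_T\ge\delta\Lambda.\tag{A.7}$$

*Any standard kernel.* We have $h^2(K_\theta,K_0)\le2\,\mathrm{TV}(K_\theta,K_0)\le C|\theta|$. Lemma A.5 applies with $\tilde X=X$ and $u=\kappa\max\{1/T,\sqrt\Delta\}$. It gives
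$$\mathfrak R_T\gtrsim1+T^{3/4}A^{1/4}.\tag{A.8}$$

*Soft kernels.* Here $\varphi$ is Lipschitz on all of $\mathbb R^d$. Let $|\theta|\le u\le1$ and $\psi=\sqrt{\varphi+u^2}$. Since $0\le\psi-\sqrt\varphi\le u$ and both laws are supported in $B(0,2)$,
$$h(K_\theta,K_0)\le Cu+u\|\partial_1\psi\|_{L^2}.$$
Now $|\partial_1\psi|^2\le C|\partial_1\log(\varphi+u^2)|$, and $\varphi$ is unimodal on every line. Integrating along lines gives $\|\partial_1\psi\|_{L^2}^2\le C\log(2/u)$. So $h^2(K_\theta,K_0)\le Cu^2\log(2/u)$.

Put $u_0=\max\{T^{-1/2},\Delta^{1/3}\}$ and $u=\kappa u_0/\sqrt{\log(2T)}$. Then $h^2(K_\theta,K_0)\le u_0^2/64\le\eta$. Lemma A.5 with $\tilde X=X$, together with (A.7), proves (i).

*Hard kernels.* By (A.8) we may assume $\epsilon:=\Lambda/T>0$. Put
$$u=\kappa\min\Big\{\epsilon,\ \delta,\ \max\big\{(\delta\epsilon/T)^{1/3},(\delta\epsilon\Delta)^{1/4}\big\}\Big\},\qquad w=\frac{\sqrt\kappa\,\delta\epsilon}u.$$
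We claim that $\mathfrak R_T\ge Tu/32$. If $w>1$, then $Tu\le\delta\Lambda$, and (A.7) suffices.

Otherwise, $u^2\le\kappa^2\delta\epsilon$ gives $2u\le w$, so Lemma A.6 applies. Its coupling changes a sample with probability at most $C(\kappa+\sqrt\kappa)\epsilon\le\epsilon/32$. Moreover $u^2/w\le u\le\kappa$, and
$$\frac{u^2}w=\frac{u^3}{\sqrt\kappa\,\delta\epsilon}\le\kappa^{5/2}\max\Big\{\frac1T,\frac\Delta u\Big\}.$$
The hypotheses of Lemma A.5 hold, which proves the claim. With $V=T\Delta=\sqrt{TA}$, it reads
$$\mathfrak R_T\gtrsim\min\big\{\Lambda,\ \delta T,\ (\delta\Lambda T)^{1/3}+(\delta\Lambda VT^2)^{1/4}\big\}.$$
Together with (A.7) and (A.8), this proves (ii).

*Unrestricted laws.* For $d\le2$, the lower bound follows from (i). Let $d\ge3$. For an integer $m\ge2$, put $u=1/(4\sqrt d\,m)$ and choose $m^d$ points $y_i\in B(0,1)$ at mutual distances at least $4u$.

Use blocks of length $n=2m^d$ and no corruption. Let $p_t^*$ be uniform on the atoms $y_i+\theta_{t,i}e_1$. Each $\theta_{t,i}$ follows (A.6), with independent signs for all atoms and blocks. Each step has $W_2$-length at most $m^{-d-1}$.

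Consider a round with $|\theta_{t,i}|\ge u/2$. Let $N$ be the number of atoms not yet sampled in the current block. Then $\mathbb EN\ge m^d(1-m^{-d})^n\ge m^d/16$. Flipping the signs of these atoms preserves the joint law and the past observations, and it moves $p_t^*$ by at least $uN/m^d$ in $W_1$. The expected loss in this round is therefore at least $u/32$.

If $\Delta>0$, take $m=\lceil2\Delta^{-1/(d+1)}\rceil$. Provided $n\le T$, this gives $\mathfrak R_T\gtrsim T\Delta^{1/(d+1)}$. The same argument with a single block, $|\theta_{t,i}|\equiv u$ and $m=\lceil T^{1/d}\rceil$ gives $\mathfrak R_T\gtrsim T^{1-1/d}$. The second bound implies the first when $n>T$ or $\Delta=0$. With (A.7), this proves (iii). ∎

### A.8 Proof of the Sublinear-Regime Proposition

Necessity follows from (A.7) and (A.8), since every class contains the laws $K_\theta$ of some standard kernel.

For sufficiency, (1) bounds $V_T$ by $\sqrt{TA}=o(T)$, and $\Gamma_T\le\delta\Lambda=o(T)$. For fixed $H$ and $\delta_0$, Theorem 1(b) gives
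$$\limsup_{T\to\infty}\frac{\mathfrak R_T}T\le C_dDH^{-1/d'}\log^{3/2}\frac{2H}{\delta_0}+2D\delta_0.$$
Let $H\to\infty$, and then $\delta_0\to0$. ∎
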